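# Sharp Adaptive Sample Complexity for Multi-Objective Reinforcement Learning under Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective learner queries a simulator and must afterwards supply an $\varepsilon$-optimal policy for every convex combination of $m$ known rewards. For discounted Markov decision processes with $S$ states, $A$ actions and effective horizon $H$, Wang determined the minimax number of queries up to a polylogarithmic factor. We show that, for adaptive learners and failure probability $\delta$, this number is
$$
\frac{SAH^3}{\varepsilon^2}\Big[\log\frac S\delta+\min\Big\{(m-1)\log\frac H\varepsilon,\ \log A+\min\Big\{S,\ K\log\Big(1+\frac mK\Big)\Big\}\Big\}\Big],
$$
where $K=\min\{H\log A,\ \log(A+SA/\log(em))\}$. Our upper and lower bounds agree up to a universal constant when $A^H\ge\min\{S,m,H/\varepsilon\}$, and up to one iterated logarithm otherwise. The price of each additional factor in $m$ thus grows with the horizon until $A^H$ reaches the size of the state–action space. Adaptive sampling removes the $\log A$ term only while there are fewer distinguishable preferences than actions. The upper bounds use an information-theoretic chaining argument and an action-pruning procedure. The lower bounds use trees that decode the preference.

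## 1 Introduction

A controller is often trained before anyone has decided how to weigh its objectives. In multi-objective reinforcement learning (MORL), the learner knows rewards $r_1,\dots,r_m$, collects transitions once, and later receives a preference $w$ in the simplex $\Delta_m$. It must then act well for $r_w=\sum_iw_ir_i$.

Wang [1] studied this task with a generative model. Put $\kappa=\min\{S,\log(em)\}$. At constant confidence, the main theorem of [1] bounds the minimax number of queries $N^*$ by
$$
\frac{c\,\kappa}{1+\log\log(e^eA)}\ \le\ \frac{N^*}{SAH^3/\varepsilon^2}\ \le\ C\kappa\log^3\frac{eSAH^2}{\varepsilon}.
$$
For polynomially many objectives, the gap exceeds the factor $\kappa$ being measured. These bounds cannot tell whether mixed preferences cost more than the $m$ listed rewards, or whether adaptive queries help.

> *What is the actual price of serving every preference, and how do the horizon and adaptive sampling change it?*

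**A sharp rate.** Theorem 3.1 improves both inequalities on the whole parameter range of [1] and gives the dependence on $\delta$. The remaining gap is a constant when $A^H\ge\min\{S,m,H/\varepsilon\}$, and at most an iterated logarithm elsewhere.

**The horizon enters the objective dependence.** Take $A=2$, $m=S$, and constant $\delta$ and $\varepsilon/H$. The factor multiplying $SAH^3/\varepsilon^2$ is then $\Theta(\log S\cdot\min\{H,\log S\})$. The $m$ listed rewards alone cost only $O(\log S)$. For short horizons the total therefore grows like $H^4/\varepsilon^2$.

**The value of adaptivity.** Pruning actions replaces the term $\log A$ by $(m-1)\log(H/\varepsilon)$ when the latter is smaller, and no learner does better. Once $(m-1)\log(H/\varepsilon)\ge\log A$, uniform sampling attains our upper bound.

### 1.1 Related work

**Generative models.** Zhou, Chen and Gu [2] gave a bound linear in $m$, and Wang [1] made it logarithmic. For one reward, Zurek and Chen [3] obtained the exact nonadaptive rate. They exploit monotonicity in the absorbing-state construction of Agarwal, Kakade and Yang [4], as does Section 4.4. Chen and Zhang [5] treat finite reward lists in the online episodic model.

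| Work | Rewards served | Queries | Upper/lower ratio |
|---|---|---|---|
| Zurek and Chen [3] | one | nonadaptive | constant |
| Wang [1] | convex hull | adaptive | at least $\log^3(eSAH^2/\varepsilon)$ |
| This work | convex hull | adaptive | $O\big(\log\big(e+\frac{\log\min\{S,m,H/\varepsilon\}}{H\log A}\big)\big)$ |

**Chaining.** Reward rounding is Maurey's sampling argument, used as in [1] and in Carl's entropy bounds [6]. Lemma 4.3 draws on chaining of mutual information [7], the pinning argument [8], and van Handel's interpolation method [9]. Appendix A adapts the area identity for Gaussian estimation used by Zadik [10] and by Pathak and Zhivotovskiy [11] to weights that change between scales.

**Pruning and lower bounds.** Our pruning schedule follows median elimination [12]. Rare exits, subset tests and action codes come from [1]. We combine them with the bandit instance of Mannor and Tsitsiklis [13] and with Feldman's use of codes inside maxima of linear functions [14].

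## 2 Problem formulation

### 2.1 Model and guarantee

The kernel $P$ is unknown. The discount $\gamma$, the horizon $H=(1-\gamma)^{-1}\ge2$ and the rewards $r_i\in[0,1]^{\mathcal X}$ are known, where $\mathcal X=\mathcal S\times\mathcal A$. Let $\mathcal R=\{r_w:w\in\Delta_m\}$. A query names a *row* $z\in\mathcal X$ and returns a fresh draw from $P_z$. Queries may be adaptive.

As in [1], the learner outputs a map $w\mapsto\widehat\pi_w$ into randomized history-dependent policies. For every kernel and all rewards $r_1,\dots,r_m$, it must satisfy
$$
\mathbb P\Big(\sup_w\max_s\big(V_w^*(s)-V_w^{\widehat\pi_w}(s)\big)\le\varepsilon\Big)\ge1-\delta .
$$
Let $N^*$ be the least worst-case query budget for which this is possible.

### 2.2 Notation and standard planning facts

We divide all values by $H$ and put $\eta=\varepsilon/H$. The symbol $\lesssim$ hides universal constants. For a measure $\mu$ on $\mathcal X$, write $|\mu|$ for its mass and $\|f\|_\mu^2=\sum_z\mu(z)f(z)^2$. The state of row $z$ is $s_z$.

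Let $\tau$ be independent of the trajectory, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. Let $\mu_s^\pi$ be the law of the row visited at time $\tau$ when $\pi$ starts from $s$. The normalized values are $v_r^\pi(s)=\langle\mu_s^\pi,r\rangle$ and $v_r=\max_\pi v_r^\pi$. Telescoping gives
$$
H\sum_z\mu_s^\pi(z)\big(f(s_z)-\gamma P_zf\big)=f(s). \tag{1}
$$
In particular, the gaps $g_r(z)=v_r(s_z)-r(z)/H-\gamma P_zv_r\ge0$ satisfy $H\langle\mu_s^\pi,g_r\rangle=v_r(s)-v_r^\pi(s)$.

The *escape measure* $\lambda_{s,y}^\pi$ is the part of $\mu_y^\pi$ coming from paths that avoid $s$ at times $0,\dots,\tau$. Define
$$
\varphi_{r,s,u}(y)=\max_\pi\langle\lambda_{s,y}^\pi,\ r-u\mathbf 1\rangle .
$$
This is the optimal value for reward $r-u$ when $s$ is made absorbing with reward zero. It is continuous and nonincreasing in $u$. The Bellman equation gives $\varphi_{r,s,v_r(s)}=v_r-v_r(s)$.

Put $Q_z(f)=P_z(f-f(s_z))^2$. The next lemma is a variant of [1, Lemma 4.4].

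**Lemma 2.1.** If $\|f\|_\infty\le E$ and $\gamma P_zf-f(s_z)\le h(z)$ for all $z$, with $h\ge0$, then
$$H\langle\mu_s^\pi,Q(f)\rangle\le8E^2+4EH\langle\mu_s^\pi,h\rangle .$$
In particular, $H\langle\mu_s^\pi,Q(v_r)\rangle\le8$.

*Proof.* With $\phi=E-f\in[0,2E]$,
$$
Q_z(f)=P_z\phi^2-\phi(s_z)^2+2\phi(s_z)\big(P_zf-f(s_z)\big)\le\gamma P_z\phi^2-\phi(s_z)^2+\frac{8E^2}H+4Eh(z).
$$
Apply (1) to $\phi^2$. ∎

Let $\mathrm{KL}_+(\mu\|\nu)=\sum_z\mu(z)\log_+(\mu(z)/\nu(z))$. It increases with $\mu$. It is convex and homogeneous in the pair $(\mu,\nu)$, hence subadditive. Moreover,
$$
\mathrm{KL}_+(c\mu\|c'\nu)\le c\,\mathrm{KL}_+(\mu\|\nu)+c|\mu|\log_+(c/c'). \tag{2}
$$

**Lemma 2.2.** Let $\nu_y$ be $\mu_y^\pi$ for the uniformly random policy. If $\mu$ is any $\mu_y^\pi$ or $\lambda_{s,y}^\pi$, then $\mathrm{KL}_+(\mu\|\nu_y)\le|\mu|H\log A$.

*Proof.* Split both measures according to the value $t$ of $\tau$. Then $\mu^{(t)}\le A^{t+1}\nu_y^{(t)}$. The mass $|\mu^{(t)}|$ is $\mathbb P(\tau=t)$ times a nonincreasing function of $t$, so $\sum_t(t+1)|\mu^{(t)}|\le H|\mu|$. Use subadditivity. ∎

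We also use three standard inequalities.

- **(T1)** Talagrand's inequality [15]. Let $Z=\sup_f|\sum_if_i(y_i)|$ over a countable family, with independent $y_i$. Suppose the summands are centered and bounded by $b_0$, with total variance at most $\sigma^2$. Then $Z\lesssim\mathbb EZ+\sigma\sqrt x+b_0x$ with probability at least $1-e^{-x}$.
- **(T2)** If $\sigma$ is a uniform sign vector and $U$ is a function of $Z$, the Donsker–Varadhan formula gives $\mathbb E\langle\sigma,U\rangle\le\sqrt{2I(\sigma;Z)\,\mathbb E\|U\|^2}$.
- **(T3)** A centered average $X$ of $k$ independent $[0,1]$ variables has $\mathbb Ee^{xX}\le e^{x^2/(8k)}$, and hence $\mathbb Ee^{kX^2}\le\sqrt2$.

## 3 Main result: the adaptive minimax rate

Set
$$
K=\min\Big\{H\log A,\ \log\Big(A+\frac{SA}{\log(em)}\Big)\Big\},\qquad
\chi=\log\Big(e+\frac{\log\min\{S,m,H/\varepsilon\}}{H\log A}\Big),
$$
$$
\Gamma_x=\log\frac S\delta+\min\Big\{(m-1)\log\frac H\varepsilon,\ \log A+\min\Big\{S,\ xK\log\Big(1+\frac mK\Big)\Big\}\Big\}.
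$$

**Theorem 3.1.** There are universal constants $c,C>0$ such that, for $S\ge3$, $A\ge2$, $m\ge1$, $H\ge2$, $0<\varepsilon\le H/4096$ and $0<\delta\le1/4$,
$$
c\,\frac{SAH^3}{\varepsilon^2}\,\Gamma_1\ \le\ N^*\ \le\ C\,\frac{SAH^3}{\varepsilon^2}\,\Gamma_\chi .
$$

We have $\Gamma_\chi\le\chi\Gamma_1$, and $\chi<2$ when $A^H\ge\min\{S,m,H/\varepsilon\}$. Also $K\ge\log A$ and $\chi K\le K+\log S\lesssim\log(SA)$. At $\delta=1/4$ this gives $\kappa\lesssim\Gamma_1\le\Gamma_\chi\lesssim\kappa\log(SA)$, so both bounds of [1] follow.

**Algorithm.** The learner runs the cheaper of two procedures. The first samples every row equally and plans in the empirical model, after rounding the reward if necessary. The second prunes actions adaptively for a net of preferences and then plans on the surviving actions.

**Proof structure.** Sections 4 and 5 analyze these procedures. Section 6 gives two lower bounds, and Section 7 combines the regimes.

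## 4 The reward-hull upper bound

**Theorem 4.1.** Let $\eta\le1$ and $\delta\le1/4$. The guarantee of Section 2.1 is achieved with $n$ samples per row whenever
$$
n\ge C\frac H{\eta^2}\Big[\log\frac{SA}\delta+\min\Big\{S,\ \chi K\log\Big(1+\frac mK\Big)\Big\}\Big].
$$

Write $y_{z,1},\dots,y_{z,n}$ for the samples at row $z$. Hats denote empirical quantities, and $\xi_z(f)=(\widehat P_z-P_z)f$. Put
$$
b=1+\log(1+m/K),\qquad\Lambda=\log(SA/\delta)+\chi Kb .
$$
Then $\log(em)\lesssim Kb\le\Lambda$. Since $\chi K\lesssim\log(SA)$, the second branch of the minimum amounts to $n\ge CH\Lambda/\eta^2$. The first branch is handled at the end of Section 4.5.

### 4.1 Finite reward sets

**Lemma 4.2.** There is a set $\mathcal N\subset\mathcal R$ with $\log|\mathcal N|\lesssim Kb/\eta^2$, and a possibly randomized rounding of each $r\in\mathcal R$ to some $q\in\mathcal N$, both independent of $P$, with the following property. If $\pi_q$ is $\eta$-optimal for each $q\in\mathcal N$, then rounding $r$ and following $\pi_q$ is $5\eta$-optimal for $r$.

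*Proof.* Let $k=\lceil2K/\eta^2\rceil$ and $r=r_w$. Let $q$ be the average of $k$ rewards $r_i$ with indices drawn from $w$. There are at most $\binom{k+m}k\le e^{kb}$ such averages.

If $K=H\log A$, round to this random $q$. Convexity gives $\mathbb Ev_q\ge v_r$. By the Donsker–Varadhan formula, Lemma 2.2 and (T3),
$$\mathbb E\langle\mu_s^{\pi_q},q-r\rangle\le\inf_{x>0}\Big(\frac Kx+\frac x{8k}\Big)\le\eta .$$
The loss is therefore at most $2\eta$.

Otherwise $SAe^{-K}\le\log(em)$. By (T3), some average $q$ has $\sum_ze^{k(q-r)(z)^2}\le2SA$. Let $a\in\mathbb Z^{\mathcal X}$ be $(r-q)/\eta$ rounded toward zero. Since $e^{2Kj^2}\ge|j|e^{2K}$ for integers $j$, we get $\|a\|_1\le h:=2SAe^{-2K}$. The number of such integer vectors is at most
$$e^{Kh}\Big(\sum_{j\in\mathbb Z}e^{-K|j|}\Big)^{SA}\le\exp(6SAe^{-K})\le(em)^6 .$$
Rewards assigned the same pair $(q,a)$ differ by at most $2\eta$ in the supremum norm. Round each class to one of its members. ∎

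### 4.2 A multiscale description of the preference

The next lemma is the core of the analysis. It is not part of the algorithm.

Fix $B=128$ and a finite set $\mathcal T$. Each $t\in\mathcal T$ carries a preference $w_t$, the reward $q_t=r_{w_t}$, and a probability vector $\mu_t$ on $\mathcal X$. For each $j\ge0$ it also carries a label $\ell_j(t)$ and a Euclidean vector $F_t^j$. For a law $\rho$ on $\mathcal T$, write $\rho F$ for the mean and $\operatorname{Var}_\rho F=\mathbb E_\rho\|F-\rho F\|^2$. Assume the following.

**(a)** The label $\ell_j$ takes $\exp(O(B^{2j}\Lambda))$ values. The vector $F_t^j$ is a coordinate projection of $F_t^{j+1}$, and $\ell_j(t)$ determines the projection.

**(b)** If $\rho,\rho'$ are supported on one level set of $\ell_j$, then
$$
\|\rho F^j-\rho'F^j\|^2\le10\Big(\operatorname{Var}_\rho F^j+\operatorname{Var}_{\rho'}F^j+\mathbb E_\rho\|q_t-\rho'q\|_{\mu_t}^2+\mathbb E_{\rho'}\|q_t-\rho q\|_{\mu_t}^2\Big).
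$$

**(c)** There is an integer $J\ge1$ with $\log(e+J/K)\lesssim\chi$ such that, for $j\ge J$, $\ell_j(t)=\ell_j(t')$ implies $\|q_t-q_{t'}\|_\infty\le B^{-2j}$.

**(d)** If $K=H\log A$, some probability vector $\nu$ has $\mathrm{KL}(\mu_t\|\nu)\le3K$ for all $t$.

An *observation* of a random $T\in\mathcal T$ is a random variable generated from $T$, earlier observations and fresh randomness. Bars denote conditional means, as in $\bar w_Y=\mathbb E[w_T\mid Y]$.

**Lemma 4.3.** Every random $T\in\mathcal T$ has observations $Z_0,Z_1,\dots$ such that $Z_j$ contains its predecessors and $\ell_j(T)$, and
$$
I(T;Z_j)\lesssim B^{2j}\Lambda,\qquad\sum_{j\ge0}B^j\big(\mathbb E\|F_T^j-\bar F^j_{Z_j}\|^2\big)^{1/2}\lesssim1 .
$$

*Proof.* **Two entropy budgets.** Let $X_1,X_2,\dots$ be conditionally i.i.d. given $T$, on an alphabet of size $a$. The quantity $I(T;X_{d+1}\mid X_1,\dots,X_d)$ is nonincreasing in $d$, and the counts are sufficient for $T$. Hence
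$$
I(T;X_{d+1}\mid X_1,\dots,X_d)\le\frac1dI(T;X_1,\dots,X_d)\le\frac1d\log\binom{d+a}d\le1+\log\Big(1+\frac ad\Big).
$$
Conditioning on further observations can only decrease the left side.

Let $Z_{-1}$ consist of $\lceil K\rceil$ draws from $w_T$ and, if $K<H\log A$, also $\lceil b\rceil$ draws from $\mu_T$. In that case $SA/b\le(1+K)e^K$, because $\log(em)\le(1+K)b$. In the other case we use (d). Thus, for some $1\le K'\asymp K$,
$$
I(T;Z_{-1})\lesssim\Lambda,\qquad\mathbb E\,\mathrm{KL}(w_T\|\bar w_{Z_{-1}})\le b,\qquad\mathbb E\,\mathrm{KL}(\mu_T\|\bar\mu_{Z_{-1}})\le K'. \tag{3}
$$
For $Y$ containing $Z_{-1}$, define a potential and a distortion:
$$
\Pi(Y)=\frac{\mathbb E\,\mathrm{KL}(\bar w_Y\|\bar w_{Z_{-1}})}b+\frac{\mathbb E\,\mathrm{KL}(\bar\mu_Y\|\bar\mu_{Z_{-1}})}{K'}\in[0,2],
$$
$$
D_j(Y)^2=\mathbb E\|F_T^j-\bar F_Y^j\|^2+\mathbb E\|q_T-\bar q_Y\|_{\mu_T}^2 .
$$
If $Y$ contains $Z$ and $Z$ contains $Z_{-1}$, the chain rule shows that $\Pi(Y)-\Pi(Z)$ is the expression defining $\Pi(Y)$ with $Z$ in place of $Z_{-1}$.

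**One level.** Put $L=\log(e+J/K')\lesssim\chi$. For $0\le j<J$ we build $Z_j$ in three steps.

First, let $\alpha_j=\max_{-1\le i<j}\bar\mu_{Z_i}$, taken coordinatewise. Consider $O_j(\beta)=\beta\sqrt{\alpha_j}\,q_T+G$, where $G$ is a fresh standard Gaussian vector. Define
$$M_j(\beta)=\mathbb E\big\|q_T-\mathbb E[q_T\mid Z_{j-1},O_j(\beta)]\big\|_{\alpha_j}^2 .$$
Appendix A gives a rule for choosing $\beta_j$ at this step which ensures
$$
I\big(T;O_j(\beta_j)\mid Z_{j-1}\big)\le B^{2j}\Lambda,\qquad\sum_{j<J}B^j\sqrt{M_j(\beta_j)}\lesssim1. \tag{4}
$$
Set $Z_j'=(Z_{j-1},O_j(\beta_j),\ell_j(T))$.

Second, among all observations $Y$ containing $Z_j'$, choose $Y_j$ to minimize $\Pi(Y)+B^jD_j(Y)$ within $2^{-j}$. Put
$$p_j=\Pi(Y_j)-\Pi(Z_{j-1})+1/J,\qquad k_j=\lceil B^{2j}LK'/p_j\rceil .$$

Third, let $Z_j$ consist of $Z_j'$ and $k_j$ independent indices drawn from $\bar w_{Y_j}$. Given $Z_j'$, the information that these indices carry about $T$ is at most
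$$k_j\,\mathbb E\,\mathrm{KL}(\bar w_{Y_j}\|\bar w_{Z_{j-1}})\le k_jbp_j\lesssim B^{2j}\Lambda .$$

For $j\ge J$, set $Z_j=(Z_{j-1},\ell_j(T))$. The information claim now follows by the chain rule. Write $x_j=B^jD_j(Z_j)$. By (c), and (b) for point masses, $x_j\lesssim B^{-j}$ for $j\ge J$.

**The error after one level.** Fix $j<J$ and write $Y=Y_j$. Note that $T\to Y\to Z_j$ is a Markov chain. Draw $Y'$ from the conditional law of $Y$ given $Z_j$, independently of $(T,Y)$ given $Z_j$. Put $\zeta=\bar q_Y-\bar q_{Y'}$. Then
$$
W:=\mathbb E\|q_T-\bar q_{Y'}\|_{\mu_T}^2\le2D_j(Y)^2+2\mathbb E\|\zeta\|_{\bar\mu_Y}^2 .
$$
Jensen's inequality gives $D_j(Z_j)^2\le\mathbb E\|F_T^j-\bar F_{Y'}^j\|^2+W$. Apply (b) to the posteriors at $Y$ and $Y'$, which are exchangeable and share the label $\ell_j(T)$. This yields
$$
D_j(Z_j)^2\le21D_j(Y)^2+21W\le63D_j(Y)^2+42\,\mathbb E\|\zeta\|_{\bar\mu_Y}^2. \tag{5}
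$$

Let $\tilde q$ be the average of the $k_j$ sampled rewards. Then $\zeta=(\bar q_Y-\tilde q)+(\tilde q-\bar q_{Y'})$, and $(Z_j,Y')$ has the same law as $(Z_j,Y)$. By (T3) and convexity,
$$\mathbb E\big[e^{k_j\zeta(z)^2/4}\mid Z_{j-1}\big]\le\sqrt2\qquad\text{for every }z.$$
Centering both terms of $\zeta$ at $\bar q_{Z_j'}$ gives $\mathbb E\|\zeta\|_{\alpha_j}^2\le4M_j(\beta_j)$.

With $h(x)=x\log x-x+1$, all $x,y\ge0$ satisfy
$$
xy\le2y+7Lh(x)+e^{y-L}. \tag{6}
$$
This is clear for $x\le2$. For $x>2$, use Young's inequality $x(y-L)\le h(x)+e^{y-L}$ together with $x\le6h(x)$.

Apply (6) with $x=\bar\mu_Y/\bar\mu_{Z_{j-1}}$ and $y=k_j\zeta^2/4$, and integrate against $\bar\mu_{Z_{j-1}}\le\alpha_j$. Since $e^{-L}\le K'/J\le K'p_j$,
$$
\mathbb E\|\zeta\|_{\bar\mu_Y}^2\le8M_j(\beta_j)+\frac{36LK'p_j}{k_j}\le8M_j(\beta_j)+36p_j^2B^{-2j}.
$$
With (5), this gives
$$
x_j\le40\Big(p_j+B^jD_j(Y_j)+B^j\sqrt{M_j(\beta_j)}\Big). \tag{7}
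$$

**Summing the levels.** The observation $Z_{j+1}$ contains $Z_j'$, so it competes in the definition of $Y_j$. By (a), $D_j(Z_{j+1})\le D_{j+1}(Z_{j+1})$. Therefore
$$
p_j+B^jD_j(Y_j)\le\Pi(Z_{j+1})-\Pi(Z_{j-1})+\frac1J+2^{-j}+\frac{x_{j+1}}B .
$$
Insert this in (7) and sum over $j<J$. The potentials telescope, and (4) gives
$$\sum_{j<J}x_j\le C+\frac{40}{128}\sum_{j\le J}x_j .$$
Hence $\sum_jx_j\lesssim1$. ∎

### 4.3 Uniform concentration of the true values

**Lemma 4.4.** Let $\eta_n=\sqrt{H\Lambda/n}\le\eta$. With probability at least $1-\delta/2$,
$$H\langle\mu_{s_0}^\pi,|\xi(v_q)|\rangle\lesssim\eta_n$$
for all $q\in\mathcal N$, all states $s_0$, and all policies with $v_q(s_0)-v_q^\pi(s_0)\le\eta$.

*Proof.* Write $\mu=\mu_{s_0}^\pi$. Call a row *light* if $\mu(z)\le\eta^2$, and *heavy* otherwise.

**Light rows.** For fixed $q$, the variables $W_z=n\eta_n\big(|\xi_z(v_q)|-\eta_nQ_z(v_q)\big)$ are independent. Bernstein's moment bound gives $\mathbb Ee^{W_z}\le2$. Thus $\mathbb E\exp\sum_z(W_z-\log(SA))_+\le e^2$. With probability $1-\delta/4$, for all $q\in\mathcal N$,
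$$\sum_z(W_z-\log(SA))_+\lesssim\Lambda/\eta^2 .$$
It follows that $\sum_{z\text{ light}}\mu(z)W_z\lesssim\Lambda$. By Lemma 2.1, light rows contribute at most $8\eta_n+CH\Lambda/(n\eta_n)\lesssim\eta_n$.

**Encoding heavy rows.** On heavy rows, let $\omega_z$ be $\mu(z)$ rounded down to a power of two, and choose arbitrary signs $\varsigma_z$. Put $\omega_z=0$ elsewhere. It suffices to bound
$$X_t=H\sum_z\omega_z\varsigma_z\xi_z(v_q)$$
over the resulting triples $t=(q,\omega,\varsigma)$.

There are at most $(2SA+1)^k2^{k+l}$ lists of at most $k$ signed rows with nonincreasing dyadic weights in $[2^{-l},1]$. Fewer than $\eta^{-2}$ rows are heavy, so there are $\exp(O(\Lambda/\eta^2))$ triples.

Let $\omega_i^*$ be the $i$th largest weight, taken to be zero for $i>SA$. Define
$$
\theta_j=\max\{\omega_{B^{2j}}^*,B^{-4j}\},\qquad\mathcal X_j(t)=\{z:\omega_z>\theta_j\}.
$$
Then $|\mathcal X_j|<B^{2j}$ and $\sum_jB^{2j}\theta_j\lesssim1$. The sequence $(\theta_j)$ is dyadic and nonincreasing, and equals $B^{-4j}$ once $B^{2j}>SA$. There are thus at most $(SA)^4$ such sequences.

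Fix $s_0$ and one such sequence, and let $\mathcal T$ be the corresponding deterministic set of triples. Each $X_t$ has summands bounded by $H/n$ and, by Lemma 2.1, variance at most $8H/n$. By (T1) and a union bound over $s_0$ and $(\theta_j)$, it remains to prove
$$
\mathbb E\max_{t\in\mathcal T}X_t\lesssim\eta_n. \tag{8}
$$

**Frequently visited rows have little escape mass.** Let $\varphi_{q,s}=\varphi_{q,s,v_q(s)+\eta}$, and let $\lambda_{q,s,y}$ be a maximizing escape measure at $y$. Put $d_{q,s}=v_q-v_q(s)-\varphi_{q,s}$. Comparing the maximizations at $u=v_q(s)$ and $u=v_q(s)+\eta$ gives
$$\eta|\lambda_{q,s,y}|\le d_{q,s}(y)\le\eta,\qquad d_{q,s}(s)=0 .$$
For $s_z\ne s$, the Bellman inequality for $\varphi_{q,s}$ gives $d_{q,s}(s_z)-\gamma P_zd_{q,s}\le g_q(z)+\eta/H$. Apply (1) to $d_{q,s}$:
$$0\le d_{q,s}(s_0)\le2\eta-\gamma H\sum_{z:\,s_z=s}\mu(z)P_zd_{q,s}.$$
Hence $H\omega_zP_zd_{q,s_z}\le4\eta$ for every row $z$.

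Let $\Xi$ be the maximum, over $t\in\mathcal T$ and $z\in\mathcal X$, of
$$1,\qquad H\langle\omega,\widehat Q(v_q)\rangle,\qquad H\omega_z\widehat P_zd_{q,s_z}/\eta .$$
The last two are sums of independent terms in $[0,H/n]$, with total mean at most $8$. An exponential moment bound gives $\mathbb E\Xi\lesssim1+(H/n)\log(2SA|\mathcal T|)\lesssim1$.

**Symmetrization.** Define
$$U_t(z,i)=\sqrt{H/(n\Xi)}\;\omega_z\varsigma_z\,\varphi_{q,s_z}(y_{z,i}),$$
and define $U_t'$ in the same way with $d_{q,s_z}$. Constants do not affect $\xi_z$, and $v_q-v_q(s)=\varphi_{q,s}+d_{q,s}$. For uniform signs $\sigma$ we therefore have
$$
\mathbb E\max_tX_t\le2\,\mathbb E\Big[\sqrt{H\Xi/n}\ \max_t\langle\sigma,U_t+U_t'\rangle\Big].
$$
Condition on the samples from now on. Since $\|U_t'\|\le\eta$, we have $\mathbb E\max_t\langle\sigma,U_t'\rangle\le\eta\sqrt{2\log|\mathcal T|}\lesssim\sqrt\Lambda$. The same bound for $U_t$ will prove (8).

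**Checking the hypotheses of Lemma 4.3.** For $z\in\mathcal X_j(t)$, let $F_t^j$ have the coordinates $U_t(z,i)$ and one extra coordinate $\sqrt{\omega_z}\,v_q(s_z)$. Its other coordinates are zero. Choose any $w_t$ with $r_{w_t}=q$.

The label $\ell_j(t)$ lists $\mathcal X_j(t)$ with its weights and signs. Once $B^j\Lambda\ge\min\{m,SA\}$, it also names the cell of $q$ in a partition of $\mathcal R$ into sets of sup-norm diameter at most $B^{-2j}$. A volume bound allows $(5B^{2j})^{\min\{m,SA\}}$ cells. Once $B^j\ge1/\eta$, we take $\ell_j(t)=t$. Thus (a) holds.

The diameter condition in (c) holds with
$$J\lesssim1+\log\min\{1/\eta,\ m,\ 1+SA/\Lambda\}.$$
If $K<H\log A$, then $SA/\Lambda\lesssim e^K$, so $J\lesssim K$. Otherwise $J\lesssim K+\log\min\{S,m,1/\eta\}$. This proves (c).

Let $\mu_{q,s}^*$ be $\mu_s^\pi$ for a policy optimal for $q$, and put
$$
\widehat\lambda_{t,z}=\frac{H\omega_z}{n\Xi}\sum_i\lambda_{q,s_z,y_{z,i}} .
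$$
The definition of $\Xi$ gives $|\widehat\lambda_{t,z}|\le1$. Define
$$
\nu=\frac12\sum_z\nu_{s_0}(z)\Big(\frac1n\sum_i\nu_{y_{z,i}}+\nu_{s_z}\Big),\qquad
\mu_t=\frac12\sum_z\omega_z\big(\widehat\lambda_{t,z}+\mu_{q,s_z}^*\big)+c_t\nu,
$$
where $c_t\ge0$ makes the mass equal to one. When $K=H\log A$, Lemma 2.2, inequality (2) and $\omega\le\mu_{s_0}^\pi$ give
$$
\mathrm{KL}_+\Big(\widehat\lambda_{t,z}\Big\|\frac1n\sum_i\nu_{y_{z,i}}\Big)\le K+\log H,\qquad
\mathrm{KL}_+(\mu_{q,s}^*\|\nu_s)\le K,\qquad\mathrm{KL}_+(\omega\|\nu_{s_0})\le K .
$$
Compare each of the two parts of $\mu_t$ with $\nu/2$. Subadditivity and (2) give $\mathrm{KL}(\mu_t\|\nu)\le2K+\log(2H)\le3K$, which is (d).

For (b), note that the rows in $\mathcal X_j$, their weights and their signs are constant on a level set of $\ell_j$. Fix such a row $z$, and write $s=s_z$ and $u_t=v_{q_t}(s)$. A maximizer for $t$ is feasible for every $t'$, so
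$$
u_t-\rho'u\le\langle\mu_{q_t,s}^*,\ q_t-\rho'q\rangle,
$$
$$
\varphi_{q_t,s}(y)-\mathbb E_{\rho'}\varphi_{q_{t'},s}(y)\le\langle\lambda_{q_t,s,y},\ q_t-\rho'q\rangle-|\lambda_{q_t,s,y}|\,(u_t-\rho'u).
$$
Average over $t\sim\rho$, square the positive parts, and apply Jensen's and the Cauchy–Schwarz inequalities. Do the same with $\rho$ and $\rho'$ exchanged. To state the result, let
$$R_1=\sum_{z\in\mathcal X_j}\omega_z\Big(\mathbb E_\rho\|q_t-\rho'q\|^2_{\mu^*_{q_t,s_z}}+\mathbb E_{\rho'}\|q_t-\rho q\|^2_{\mu^*_{q_t,s_z}}\Big),$$
and let $R_2$ be the same sum with $\widehat\lambda_{t,z}$ as the measure. The extra coordinates contribute at most $R_1$ to $\|\rho F^j-\rho'F^j\|^2$. Using $|\widehat\lambda_{t,z}|\le1$ and $\mathbb E_\rho(u_t-\rho'u)^2=\operatorname{Var}_\rho u+(\rho u-\rho'u)^2$, the remaining coordinates contribute at most
$$2R_2+2\big(\operatorname{Var}_\rho F^j+\operatorname{Var}_{\rho'}F^j\big)+4R_1 .$$
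Finally, $R_1+R_2$ is at most twice the sum of the last two terms in (b). This proves (b).

**Chaining.** Let $T$ maximize $\langle\sigma,U_t\rangle$, and take $Z_j$ from Lemma 4.3. Then $I(\sigma;Z_j)\le I(T;Z_j)$. Let $U_t^j$ be $U_t$ restricted to the rows of $\mathcal X_j(t)$. We have $U_t^0=0$, and $\bar U^j_{Z_j}=U_T$ for large $j$. Moreover, $\|U_t^j-U_t^{j-1}\|^2\le\theta_{j-1}V_j(t)$, where
$$
V_j(t)=\frac H\Xi\sum_{z\in\mathcal X_j\setminus\mathcal X_{j-1}}\omega_z\widehat P_z\varphi_{q,s_z}^2,\qquad
\sum_jV_j(t)\le2+2\eta^2\,\#\{z:\omega_z>0\}\le4 .
$$
Apply (T2) to each increment $\bar U^j_{Z_j}-\bar U^{j-1}_{Z_{j-1}}$. The triangle inequality and Lemma 4.3 give
$$
\mathbb E\langle\sigma,U_T\rangle\lesssim\sqrt\Lambda\Big(1+\sum_{j\ge1}B^j\sqrt{\theta_{j-1}\,\mathbb EV_j(T)}\Big)\lesssim\sqrt\Lambda,
$$
where the last step is Cauchy–Schwarz. ∎

### 4.4 Concentration of the empirical value error

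**Lemma 4.5.** Let $n\ge CH\Lambda/\eta^2$ with $C$ large. With probability at least $1-\delta/2$, the following holds for all $q\in\mathcal N$, all rows $z$, and all $E=2^i\eta\le2$ with integer $i\ge0$. If $f=\widehat v_q-v_q$ has $\|f\|_\infty\le E$, then
$$
|\xi_z(f)|\le\frac1{100}\Big(\frac EH+\frac{Q_z(f)}E\Big). \tag{9}
$$

*Proof.* Fix $q,z,E$ and put $s=s_z$. The functions $f_u=\widehat\varphi_{q,s,u}-(v_q-v_q(s))$, for $u\in[0,1]$, do not depend on the samples at $s$. They decrease in $u$, and $f_u=f-f(s)$ at $u=\widehat v_q(s)$. Condition on the samples at the other states, and define the compact sets
$$
\mathcal U_j=\{u:\ \|f_u\|_\infty\le2E,\ P_zf_u^2\le4^jE^2/H\},\qquad j\ge0 .
$$
Let $R$ be the $L_2(\widehat P_z)$ distance between the two extreme functions indexed by $\mathcal U_j$. Squared distances along a monotone family are superadditive, so an $x$-separated subfamily has at most $1+R^2/x^2$ members. Since $\mathbb ER^2\le4^{j+1}E^2/H$, symmetrization and Dudley's bound give
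$$\mathbb E\sup_{u\in\mathcal U_j}|\xi_z(f_u)|\lesssim2^jE/\sqrt{Hn}.$$

Apply (T1) with $x=(j+1)x_0$, where $x_0=\log(8|\mathcal N|SA/(\eta\delta))\lesssim\Lambda/\eta^2$. After a union bound over $j,q,z,E$,
$$\sup_{u\in\mathcal U_j}|\xi_z(f_u)|\lesssim\frac{4^jE}H\sqrt{\frac{Hx_0}n}.$$
The least $j$ with $\widehat v_q(s)\in\mathcal U_j$ has $4^jE/H\le E/H+4Q_z(f)/E$. This gives (9). ∎

### 4.5 Policy comparison and completion of the proof

Let $n\ge CH\Lambda/\eta^2$, and work on the events of Lemmas 4.4 and 4.5. Mixing a policy with an optimal one at time zero scales its loss linearly. Lemma 4.4 therefore gives, for every $q\in\mathcal N$, state $s$ and policy $\pi$,
$$
H\langle\mu_s^\pi,|\xi(v_q)|\rangle\le\tfrac1{100}\max\{\eta,\ v_q(s)-v_q^\pi(s)\}. \tag{10}
$$

Fix $q$. Let $\pi^*$ and $\widehat\pi$ be deterministic stationary optimal policies in $P$ and $\widehat P$, and put $f=\widehat v_q-v_q$. The Bellman equations give
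$$
f(s_z)-\gamma P_zf\ge\gamma\xi_z(v_q)+\gamma\xi_z(f)-g_q(z), \tag{11}
$$
with equality on the rows of $\widehat\pi$.

Let $E$ be the least number $2^i\eta$, $i\ge0$, that bounds both $\|f\|_\infty$ and $\|v_q-v_q^{\widehat\pi}\|_\infty$. For $\pi\in\{\pi^*,\widehat\pi\}$ and any $s$, put $X=H\langle\mu_s^\pi,|\xi(f)|\rangle$. By (11), Lemma 2.1 applies with $h=g_q+|\xi(v_q)|+|\xi(f)|$. With (9) and (10), it gives
$$X\le\tfrac1{100}\big(9E+4(E+E/100+X)\big),\qquad\text{so}\qquad X\le0.14E .$$
Now sum (11) using (1). The policy $\pi^*$ gives $-f\le0.15E$. The policy $\widehat\pi$ gives $f+v_q-v_q^{\widehat\pi}\le0.15E$. Both quantities bounded by $E$ are thus at most $0.3E$, and minimality forces $E=\eta$.

So $\widehat\pi$ is $\eta$-optimal for every $q\in\mathcal N$. Lemma 4.2, after rescaling $\eta$, proves the second branch of Theorem 4.1.

For the first branch, put $x=S\log5+\log(2SA/\delta)$ and equip $\mathbb R^S$ with the norm
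$$\|f\|_z=\sqrt{xP_zf^2/n}+x\|f\|_\infty/n .$$
Its unit ball has a $\frac12$-net of at most $5^S$ points. Bernstein's inequality on the net and linearity give $|\xi_z(f)|\le3\|f\|_z$ for all $f$ and $z$, with probability at least $1-\delta$. Apply this to $f-f(s_z)$. If $n\ge CHx/\eta^2$, it gives (9) by the AM–GM inequality and (10) by Lemma 2.1 and Jensen's inequality, for every reward at once. The comparison above then applies without rounding. ∎

## 5 An adaptive upper bound without $\log A$

**Theorem 5.1.** Let $\eta\le1$ and $\delta\le1/4$. For any $M$ known rewards, an adaptive learner using $O(SAH\eta^{-2}\log(SM/\delta))$ queries finds $\eta$-optimal policies for all of them with probability at least $1-\delta$.

The simplex has an $\ell_1$-net of radius $\eta$ with at most $(5/\eta)^{m-1}$ points, and rounding to it loses at most $2\eta$. Hence, in the range of Theorem 3.1,
$$
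N^*\lesssim\frac{SAH}{\eta^2}\Big[\log\frac S\delta+(m-1)\log\frac1\eta\Big]. \tag{12}
$$

**Lemma 5.2.** Let $A\ge C_*(SM/\delta)^2$ for a large constant $C_*$. Using $O(SAH\eta^{-2}\log(SM/\delta))$ queries, one can keep $\lfloor A/8\rfloor$ actions at each state so that, with probability at least $1-\delta$, none of the $M$ optimal values drops by more than $3\eta$ at any state.

*Proof.* **The procedure.** Put $L=\log(C_*SM/\delta)$ and sample in batches of size $\lceil HL/\eta^2\rceil$. Let $\widehat P_z^{\,i}$ be the empirical law of the first $i$ batches at row $z$.

For each reward $q$, start with counters $i_z=1$ and repeat the following $\lfloor A/(8M)\rfloor$ times. Compute a deterministic stationary optimal policy for $q$ in the kernel $(\widehat P_z^{\,i_z})_z$, mark its $S$ rows, and increase their counters by one.

Keep all marked rows, padding to the required number. Batches are shared among the rewards, so at most $2SA$ batches are drawn.

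**Deterministic brackets.** Define $\Phi_z^\pm(u)=\pm\eta^{-1}\log P_ze^{\pm\eta u}\pm\eta/H$. These maps are monotone and nonexpansive in the supremum norm. For a deterministic stationary $\pi$, let $u_\pi^\pm$ solve
$$u(s)=q(z)/H+\gamma\Phi_z^\pm(u),\qquad z=(s,\pi(s)).$$
Dropping the term $\pm\eta/H$ shifts the solution by $\gamma\eta$. By the weighted AM–GM inequality, the shifted solution $u$ satisfies
$$e^{\pm\eta u(s)}\le(1-\gamma)e^{\pm\eta q(z)}+\gamma P_ze^{\pm\eta u}.$$
Iterating gives $e^{\pm\eta u(s)}\le\langle\mu_s^\pi,e^{\pm\eta q}\rangle$. Hoeffding's lemma now yields
$$u_\pi^+\le v_q^\pi+\tfrac98\eta,\qquad u_\pi^-\ge v_q^\pi-\tfrac98\eta .$$
For fixed $u$, Chernoff's bound shows that each of the events $\widehat P_z^{\,i}u>\Phi_z^+(u)$ and $\widehat P_z^{\,i}u<\Phi_z^-(u)$ has probability at most $e^{-iL}$.

**Every iterate has a high empirical value.** Let $\pi^*$ be optimal for $q$. With probability at least $1-2SMe^{-L}\ge1-\delta/2$, we have $\widehat P_z^{\,i}u_{\pi^*}^-\ge\Phi_z^-(u_{\pi^*}^-)$ for all rewards, all rows of $\pi^*$ and all $i$. By monotonicity, every empirical optimal value computed for $q$ is then at least $u_{\pi^*}^-\ge v_q-\frac98\eta$.

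**Some iterate is matched by the marked rows.** Call $(z,i)$ *bad for $\pi$* if $\widehat P_z^{\,i}u_\pi^+>\Phi_z^+(u_\pi^+)$. The number $n_z$ of bad indices at row $z$ has $\mathbb P(n_z\ge i)\le2e^{-iL}$, so $\mathbb Ee^{n_z}\le1+12e^{-L}$. These numbers are independent across rows. Take a union bound over the $M$ rewards and $A^S$ policies. With probability at least $1-\delta/2$, each has at most
$$12SAe^{-L}+S\log A+\log(2M/\delta)<\lfloor A/(8M)\rfloor$$
bad pairs.

Let $u$ solve $u(s)=\max_z\{q(z)/H+\gamma\Phi_z^+(u)\}$, where the maximum is over the rows at $s$ that are marked at the end. Then $u=u_\pi^+$ for a policy $\pi$ using only marked rows. In the run for $q$, each pair $(z,i)$ is used by at most one iterate. Hence some iterate uses no pair that is bad for $\pi$.

On the rows of that iterate, $q(z)/H+\gamma\widehat P_z^{\,i_z}u\le u(s_z)$. Its empirical value is therefore at most $u$. Thus $v_q-\frac98\eta\le u\le v_q^\pi+\frac98\eta$. ∎

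*Proof of Theorem 5.1.* In round $l=0,1,\dots$, apply Lemma 5.2 to the surviving actions with fresh data, accuracy $2^{-l}\eta/12$ and failure probability $2^{-l-2}\delta$. The total loss is at most $\eta/2$. Round $l$ costs
$$O\big(2^{-l}SAH\eta^{-2}(l+\log(SM/\delta))\big).$$
Stop at the first $l$ for which the hypothesis of the lemma fails. The number $A_l\le8^{-l}A$ of surviving actions then has $\log A_l\lesssim l+\log(SM/\delta)$. Draw one fresh dataset on these actions. Apply Theorem 4.1 with $m=1$ to each reward, with accuracy $\eta/2$ and failure probability $\delta/(2M)$. The costs sum to the stated bound. ∎

## 6 Lower bounds

As in [1], every action $a$ at a *decision state* $x$ stays at $x$ with probability $1-1/H$. Otherwise it exits, according to a law $p_a$, to a closed set of states with known dynamics. Define the *score* $\phi(a)=r(x,a)+\gamma p_av_r$. The next lemma extends [1, Lemma 6.1] to exit states that need not be absorbing.

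**Lemma 6.1.** Each policy determines a probability vector of action weights at $x$ that does not depend on the exit laws. If one score exceeds all others by at least $5\eta$, every $\eta$-optimal policy gives that action weight at least $3/5$.

*Proof.* Before the exit, the law of the history does not depend on the exit laws. Take as weights the normalized expected discounted counts of the actions at $x$. The unnormalized counts sum to $(1-\gamma^2)^{-1}\ge H/2$. Each use of $a$ contributes at most $\phi(a)/H$, with equality under optimal play after the exit. The loss is thus at least half the weighted average of $\max\phi-\phi(a)$. ∎

We quote two results, which hold for adaptive learners.

- **(W1)** [1, Theorem 6.5]. In the range of Theorem 3.1, $N^*\gtrsim SAH/\eta^2$.
- **(W2)** [1, Lemmas 6.2 and 6.3]. For even $d\ge128$, there is a set $\mathcal C_d\subset\{\pm1\}^d$ of balanced vectors at pairwise Hamming distance at least $d/4$ with the following property. Suppose $R$ rows exit with probability $1/H$ according to laws $((1+\alpha\vartheta_j)/d)_{j\le d}$, each with its own unknown $\vartheta\in\mathcal C_d$, where $\alpha\le1/2$. If all other rows are fixed, identifying all $R$ vectors with probability $3/4$ requires at least $RdH/(32\alpha^2)$ queries.

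### 6.1 Preferences that select groups of actions

**Theorem 6.2.** In the range of Theorem 3.1,
$$N^*\gtrsim\frac{SAH}{\eta^2}\,\Gamma',\qquad\Gamma'=\log\frac S\delta+\min\Big\{\log A,\ (m-1)\log\frac1\eta\Big\}.$$

*Proof.* **Selecting a group.** Let $h=\lfloor m/2\rfloor$ and $G=\min\{\lfloor A/2\rfloor,\lceil\eta^{-h/8}\rceil\}$. For $h\ge1$, a ball of radius $\sqrt{15\eta h}$ in $\mathbb R^h$ has volume at most $(30\pi e\eta)^{h/2}\le\eta^{h/8}$. So $[0,1]^h$ contains $G$ points at pairwise distance at least $\sqrt{15\eta h}$. To each such point $x$ attach
$$w_x=h^{-1}(x_j,\ 1-x_j)_{j\le h},\qquad c_x=\big(1-(1-x_j)^2,\ 1-x_j^2\big)_{j\le h},$$
padded with a zero if $m$ is odd. For $x\ne x'$,
$$\langle w_x,c_x-c_{x'}\rangle=\|x-x'\|^2/h\ge15\eta .$$
If $h=0$, then $G=1$ and we use the zero reward vector.

Take $S-2$ decision states and absorbing states $y_+,y_-$, where all objectives pay $1$ and $0$ respectively. At each decision state, form $G$ groups of $A'+1=\lfloor A/G\rfloor$ actions. The actions in group $x$ have reward vector $c_x$. Leftover actions pay zero and exit to $y_-$.

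A *block* is one group at one state, so there are $R=(S-2)G$ blocks. Put $\alpha=10\eta$. Block $i$ has a parameter $\vartheta_i\in\{0,\dots,A'\}$. Given an exit, its action $0$ reaches $y_+$ with probability $\frac12+\alpha$. An action $a\ge1$ does so with probability $\frac12+2\alpha\mathbf 1\{a=\vartheta_i\}$.

Under the preference of the block's group, action $\vartheta_i$ leads all other actions at that state by at least $5\eta$. By Lemma 6.1, a successful learner yields an estimate $\widehat\vartheta$ that equals $\vartheta$ with probability at least $1-\delta$.

**Changing one block.** If $\vartheta_i=0$, let $\vartheta^{i,a}$ be $\vartheta$ with that entry changed to $a$, and let $N_{i,a}$ count the queries to the affected row. Each such query has relative entropy at most $9\alpha^2/H$. The chain rule and data processing, applied to the event $\{\widehat\vartheta=\vartheta\}$, give
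$$\mathbb P_{\vartheta^{i,a}}(\widehat\vartheta=\vartheta)\ge\tfrac13\exp\big(-12\alpha^2\,\mathbb E_\vartheta N_{i,a}/H\big).$$

Draw the $\vartheta_i$ independently, equal to $0$ with probability $\frac12$ and otherwise uniform on $\{1,\dots,A'\}$. The prior weight of $\vartheta^{i,a}$ is that of $\vartheta$ divided by $A'$. For a query budget $N$, Jensen's inequality gives
$$
\delta\ge\mathbb E\sum_{i:\,\vartheta_i=0}\frac1{A'}\sum_{a=1}^{A'}\mathbb P_{\vartheta^{i,a}}(\widehat\vartheta=\vartheta)\ge\frac R6\exp\Big(-\frac{24\alpha^2N}{HRA'}\Big).
$$
Since $RA'\gtrsim SA$, we obtain $N\gtrsim SAH\eta^{-2}\log(R/(6\delta))$. With (W1), this gives $N\gtrsim SAH\eta^{-2}\log(SG/\delta)$, and $\log(SG/\delta)\gtrsim\Gamma'$. ∎

### 6.2 Trees that decode a preference

**Theorem 6.3.** Work in the range of Theorem 3.1. Let $k,l\ge1$ be integers with $d=kl\ge128$ even, and put $h=\lceil8\log\max\{2^k,A\}\rceil$. If
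$$2^k\le A^{H/2},\qquad m\ge h4^{l+1},\qquad S\ge2d(1+2^{k+2}/A),$$
then $N^*\gtrsim SAHd/\eta^2$.

*Proof.* **Encoding words in a preference.** A uniform word in $[4]^h$ agrees with a fixed word in more than $h/2$ places with probability at most $e^{-h/8}$. Greedy selection thus gives $\max\{2^k,A\}$ codewords that pairwise agree in at most $h/2$ places. Index $2^k$ of them by the strings in $\{0,1\}^k$.

Use one objective for each $(j,a_0,\dots,a_l)\in[h]\times[4]^{l+1}$, and set the other objectives to zero. Given codewords $c^0,\dots,c^l$, let $w$ be uniform on the $h$ objectives $(j,c_j^0,\dots,c_j^l)$. For $0\le i\le l$ and a codeword $c$, define the reward vector
$$\psi_{i,c}(j,a_0,\dots,a_l)=\mathbf 1\{a_i=c_j\}.$$
Then $\langle w,\psi_{i,c}\rangle$ equals $1$ if $c=c^i$, and is at most $\frac12$ otherwise.

**Reading one bit.** Let $t\ge0$ be least with $A^{t+1}\ge2^k$. Then $t\le H/2$, so $\gamma^t\ge\frac12$. For each $(i,i')\in[l]\times[k]$, build a deterministic tree of depth $t$, with out-degree at most $A$ and $\lceil2^k/A\rceil$ absorbing leaves. It needs at most $1+2^{k+2}/A$ states. Internal states pay zero.

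The leaves have at least $2^k$ rows. Assign to $2^{k-1}$ of them the vectors $\psi_{i,c}$ for which bit $i'$ of the index of $c$ is one. The remaining leaf rows pay $\frac12$ in every objective used. The optimal value at the root is then
$$\frac{\gamma^t}2\big(1+\text{bit }i'\text{ of the index of }c^i\big).$$
Hence, for every set $U$ of roots, some choice of $c^1,\dots,c^l$ makes the $d$ root values equal to $\frac{\gamma^t}2(1+\mathbf 1_U)$.

**Recovering the exit laws.** The remaining states, at least $S/2$ of them, are decision states. At each, form $\lfloor A/2\rfloor$ pairs of actions. Both actions of pair $g$ have reward vector $\psi_{0,c_g}$, where the $c_g$ are distinct codewords. Action $(g,0)$ exits uniformly to the roots. Action $(g,1)$ exits as in (W2), with $\alpha=320\eta<0.08$. A leftover action pays zero and exits uniformly.

For distinct $\vartheta,\vartheta'\in\mathcal C_d$, take $c^0=c_g$ and $U=\{j:\vartheta_j=1,\ \vartheta'_j=-1\}$. Then $|U|\ge d/8$. If the true vector is $\vartheta$,
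$$\phi(g,1)-\phi(g,0)=\frac{\gamma^{t+1}\alpha|U|}{2d}\ge\frac\alpha{64}=5\eta .$$
If it is $\vartheta'$, the sign is reversed. Every action outside the pair scores at most $\phi(g,0)-\frac12+\alpha$.

By Lemma 6.1, on the success event the true vector is the unique $\vartheta$ for which $(g,1)$ has weight above $\frac12$ in the test against every $\vartheta'\ne\vartheta$. Apply (W2) with $R\ge(S/2)\lfloor A/2\rfloor$. ∎

## 7 Assembling the joint minimax rate

*Proof of Theorem 3.1.* Recall that $H/\eta^2=H^3/\varepsilon^2$. The upper bound is the smaller of Theorem 4.1 and (12).

For the lower bound, put $D=\min\{S,K\log(1+m/K)\}\le m$. Since $\Gamma_1\le\Gamma'+D$, Theorem 6.2 leaves only the term $D$. Let $C_0$ be a large constant. If $D\le C_0K$, then $D\lesssim\min\{m,\log(SA)\}\lesssim\Gamma'$, and we are done.

Otherwise, take
$$k=\max\{1,\lfloor K/2\rfloor\},\qquad l=2\lfloor D/(200K)\rfloor .$$
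Then $d=kl\asymp D$ is even and at least $128$. We check the three conditions of Theorem 6.3.

First, $2^k\le\max\{2,e^{K/2}\}\le A^{H/2}$.

Second, $h\lesssim K$ and $4^l\le(1+m/K)^{1/2}$, while $1+m/K>e^{C_0}$. Thus $h4^{l+1}\le m$ for large $C_0$.

Third, $d\le S/50$, $l\le\min\{S/60,\ \log(em)/100\}$ and $k2^k\le4e^K$. Therefore
$$2d\Big(1+\frac{2^{k+2}}A\Big)\le\frac S{25}+32\,l\Big(1+\frac S{\log(em)}\Big)\le S .$$

Theorem 6.3 now gives $N^*\gtrsim SAHD/\eta^2$. ∎

## 8 Discussion

A mixed preference can encode about $K\log(1+m/K)$ bits that optimal values are able to read. The horizon limits $K$ to $H\log A$, and the size of the state–action space limits it to about $\log(SA)$. This is why the hull can cost more than the list of its vertices.

Two limitations remain. First, when $H\log A$ is much smaller than $\log\min\{S,m,H/\varepsilon\}$, our bounds can differ by the iterated logarithm $\chi$. It enters only through (6), and we do not know whether it is necessary. Second, when $K=H\log A$, the rounding procedure returns a mixture of deterministic stationary policies. The definition of $N^*$ allows this, but the procedures of [1] return a single such policy.

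## Appendix A: The Gaussian observations

We prove (4). The function $M_j$ is nonincreasing, and the I-MMSE identity [16] states that
$$I\big(T;O_j(\beta)\mid Z_{j-1}\big)=\int_0^\beta uM_j(u)\,du .$$
Put $I_j=B^{2j}\Lambda$. If this integral reaches $I_j$, let $\beta_j$ be a point where it does, and call $j$ *active*. Otherwise, take $\beta_j$ so large that $M_j(\beta_j)\le B^{-4j}$. The first part of (4) follows, and inactive indices contribute $O(1)$ to the second.

For active $j$ we have $M_j(\beta_j)\le2I_j/\beta_j^2$, so $B^j\sqrt{M_j(\beta_j)}\le\sqrt{2/\Lambda}\;I_j/\beta_j$. It remains to prove
$$
\sum_{j\text{ active}}I_j/\beta_j\lesssim\sqrt{bK}. \tag{13}
$$

**The weights have small mass.** The vectors $\bar\mu_{Z_i}$ form a martingale. Apply Doob's $L\log L$ inequality to each ratio $\bar\mu_{Z_i}(z)/\bar\mu_{Z_{-1}}(z)$, conditionally on $Z_{-1}$. With (3), this gives $\mathbb E|\alpha_j|\le2(2+K')$ for all $j$.

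**A monotone potential.** Let $a=\sqrt{K/b}$. Define $h_j(\beta)=\mathbb E\max_{w\in\Delta_m}\Psi_j(w)$, where
$$
\Psi_j(w)=\langle\sqrt{\alpha_j}\,G,\ r_w-q_T\rangle-\frac\beta2\|r_w-q_T\|_{\alpha_j}^2-a\,\mathrm{KL}(w\|\bar w_{Z_{-1}})
$$
and $G$ is an independent standard Gaussian vector. The first two terms equal
$$\frac{\|G\|^2-\|O_j(\beta)-\beta\sqrt{\alpha_j}\,r_w\|^2}{2\beta}.$$
The unique maximizer $\widehat w$ is therefore a function of $(Z_{j-1},O_j(\beta))$. Optimality of the conditional mean and the envelope theorem give
$$
M_j(\beta)\le\mathbb E\|r_{\widehat w}-q_T\|_{\alpha_j}^2=-2h_j'(\beta). \tag{14}
$$

The first two terms of $\Psi_j$ are concave in $w$. First-order optimality thus gives
$$\Psi_j(w)\le\Psi_j(\widehat w)-a\,\mathrm{KL}(w\|\widehat w).$$
Let $\alpha=\alpha_{j+1}-\alpha_j\ge0$. Represent the noise in $h_{j+1}$ as $\sqrt{\alpha_j}\,G+\sqrt\alpha\,G'$, with $G,G'$ independent of each other and of $(T,Z_j)$. Dropping the additional quadratic penalty, we obtain
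$$
h_{j+1}(\beta)-h_j(\beta)\le a\,\mathbb E\log\sum_i\widehat w_i\,e^{\langle\sqrt\alpha\,G',\,r_i-q_T\rangle/a}\le\frac{\mathbb E|\alpha|}{2a}.
$$
The same argument, started from zero weights, gives $h_0\le\mathbb E|\alpha_0|/(2a)$. Choosing $w=w_T$ gives $h_j\ge-ab$.

Hence $h_j(\beta)-\mathbb E|\alpha_j|/(2a)$ is nonincreasing in both $j$ and $\beta$, and its range has length $O(\sqrt{bK})$. By (14), every nondecreasing index function $j(\cdot)$ satisfies
$$
\int_0^\infty M_{j(u)}(u)\,du\lesssim\sqrt{bK}. \tag{15}
$$

**Summing the active levels.** Let $j(\beta)$ be the largest active index with $\beta_j\le\beta$, or $0$ if there is none. This function is nondecreasing. Since the $I_j$ grow geometrically,
$$
\sum_{j\text{ active}}\frac{I_j}{\beta_j}
=\int_0^\infty\sum_{j\text{ active}:\ \beta_j\le\beta}I_j\,\frac{d\beta}{\beta^2}
\le2\int_0^\infty\!\!\int_0^\beta uM_{j(\beta)}(u)\,du\,\frac{d\beta}{\beta^2}
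=2\int_0^1\!\!\int_0^\infty M_{j(u/x)}(u)\,du\,dx .
$$
Applying (15) for each $x$ proves (13), and hence (4). ∎
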